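# Repairing Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

For a hypothesis set of VC-dimension $d$ and $n$ samples, uniform convergence shows that every hypothesis with training error $\tau$ has true error at most about $\tau+\sqrt{\tau d\ln(1/\tau)/n}$. Hanneke, Larsen and Zhivotovskiy proved that proper learners must pay this logarithm and that improper learners can avoid it. Their algorithm, and the optimal one that followed, compete only with the total error of the best hypothesis.

We ask whether the logarithm can be removed for *every* hypothesis. Call a classifier an $\varepsilon$-repair of $h$ if it makes at most $\varepsilon$ probability mass of mistakes that $h$ does not make, and its true error is at most the *training* error of $h$ plus $\varepsilon$. We give an algorithm that repairs all hypotheses simultaneously with the optimal $\varepsilon=O(\sqrt{\tau d/n}+d/n)$. The guarantee also holds on each group in a VC family of groups unknown to the algorithm.

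Our repairs are improper and randomized, and both features are necessary. We also determine the optimal rate for deterministic repairs, where $\ln(1/\tau)$ is replaced by $\ln(e+\min\{1/\tau,\tau n/d^3\})$. Thus for small $\tau$, randomization can be avoided precisely when the hypothesis makes $O(d^3)$ training mistakes.

## 1 Introduction

In agnostic PAC learning we are given a hypothesis set $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ of VC-dimension $d\ge1$. We also receive $n$ i.i.d. examples $S$ from an unknown distribution $\mathcal D$ over $\mathcal Z=\mathcal X\times\{-1,1\}$. For a classifier $f$, let $E(f)=\{(x,y):f(x)\ne y\}$ be its set of mistakes. For $A\subseteq\mathcal Z$, let $S(A)$ be the fraction of $S$ that lies in $A$. The true error of $f$ is $\mathrm{er}_{\mathcal D}(f)=\mathcal D(E(f))$, and its training error is $\mathrm{er}_S(f)=S(E(f))$.

**Uniform convergence.** The basic tool relating the two errors is the following bound.

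**Theorem 1 (ERM Theorem; [11], see [5, Theorem 1]).** *Let $\mathcal F$ be a family of subsets of $\mathcal Z$ of VC-dimension at most $d$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $A\in\mathcal F$ satisfies, with $p=\mathcal D(A)$,*
$$|\mathcal D(A)-S(A)|=O\left(\sqrt{\frac{p(d\ln(e/p)+\ln(1/\delta))}{n}}+\frac{d\ln(e+n/d)+\ln(1/\delta)}{n}\right).$$

Applied to the sets $E(h)$, this gives the usual analysis of Empirical Risk Minimization (ERM). Since it covers all hypotheses, it applies equally to one chosen under a constraint on false positives [17], under constraints on subgroups, or by any other inspection of the data. The logarithms are necessary, even for halfspaces [9].

**Optimal learners.** If the only goal is to compete with $\tau^\star=\inf_{h\in\mathcal H}\mathrm{er}_{\mathcal D}(h)$, the logarithms can be avoided. For $\tau^\star=0$ this is due to Hanneke [4], following Simon [18]; see also [15]. For general $\tau^\star$, Hanneke, Larsen and Zhivotovskiy [5] showed that proper learners have excess error $\Omega(\sqrt{\tau^\star d\ln(1/\tau^\star)/n})$, and gave an improper learner that is optimal unless $\tau^\star$ is very small. Asilis, Høgsgaard and Velegkas [1] handled $\tau^\star=O(d/n)$. Mathiasen, Qian and Zhivotovskiy [14] then obtained excess error
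$$O\left(\sqrt{\tau^\star(d+\ln(1/\delta))/n}+(d+\ln(1/\delta))/n\right)$$
for all $\tau^\star$, matching the lower bounds in [3].

These algorithms bound the number of mistakes of a single output and give no control over where the mistakes occur. A user who has selected a hypothesis for the kind of mistakes it makes is still left with Theorem 1. We ask whether *that* hypothesis can be adjusted so that it keeps what it gets right and lives up to its training error.

A *randomized classifier* is a finite mixture of deterministic ones, and its errors are averaged over the mixture. Let
$$\mathrm{new}_{\mathcal D}(g,h)=\Pr[g(x)\ne y\text{ and }h(x)=y]$$
be the mass of *new mistakes* of $g$ relative to $h$, also known as the negative flip rate [19]. We call $g$ an **$\varepsilon$-repair** of $h$ if
$$\mathrm{new}_{\mathcal D}(g,h)\le\varepsilon\qquad\text{and}\qquad \mathrm{er}_{\mathcal D}(g)\le \mathrm{er}_S(h)+\varepsilon .$$
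Theorem 1 says that a hypothesis with training error $\tau$ repairs itself with $\varepsilon\approx\sqrt{\tau d\ln(1/\tau)/n}$. How small can $\varepsilon$ be made, for all hypotheses at once?

**Our Contributions.** We answer this question for both randomized and deterministic repairs. We begin with lower bounds. They concern the existence of repairs, so they hold even if $\mathcal D$ is known.

**Theorem 2.** *There is an integer $C$ such that the following holds whenever $Cd/n\le\tau\le1/C$. For each item below there are a finite domain, a hypothesis set $\mathcal H$ of VC-dimension $d$ and a distribution $\mathcal D$ such that, with probability at least $1/16$, some $h\in\mathcal H$ with $\mathrm{er}_S(h)\le\tau$ has the stated property.*

1. *For a prescribed integer $q$ with $C\le q\le\min\{1/\tau,\tau n/d\}$, every randomized classifier $g$ satisfies*
$$\mathrm{er}_{\mathcal D}(g)+q\cdot\mathrm{new}_{\mathcal D}(g,h)\ge \mathrm{er}_S(h)+\Omega\big(\sqrt{\tau d\ln(q)/n}\big).$$
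*In particular, for $q=C$, every $\varepsilon$-repair has $\varepsilon=\Omega(\sqrt{\tau d/n})$.*
2. *If $\tau\ge d\ln(1/\tau)/n$, every $\varepsilon$-repair that is a mixture of members of $\mathcal H$ has $\varepsilon=\Omega(\sqrt{\tau d\ln(1/\tau)/n})$.*
3. *Every deterministic $\varepsilon$-repair, proper or not, has $\varepsilon=\Omega\big(\sqrt{\tau d\ln(e+\min\{1/\tau,\tau n/d^3\})/n}\big)$.*

For large $n$, therefore, neither improperness nor randomization alone improves on Theorem 1. Our main result is that together they remove both logarithms. For a *group* $W\subseteq\mathcal Z$, write $\mathrm{er}_{\mathcal D}(f;W)=\mathcal D(E(f)\cap W)$ and $\mathrm{er}_S(f;W)=S(E(f)\cap W)$.

**Theorem 3.** *There is an algorithm, Repair, that given $\mathcal H$ and $S$ assigns a randomized classifier $\hat h$ to every $h\in\mathcal H$, with the following guarantee. Let $\mathcal D$ be any distribution, let $\mathcal W$ be any family of groups of VC-dimension at most $d$, and let $0<\delta<1$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, simultaneously for all $h\in\mathcal H$, the classifier $\hat h$ is an $\varepsilon$-repair of $h$ with*
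$$\varepsilon=O\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{n}}+\frac{d+\ln(1/\delta)}{n}\right),\qquad\tau=\mathrm{er}_S(h).$$
*Moreover, $\mathrm{er}_{\mathcal D}(\hat h;W)\le\mathrm{er}_S(h;W)+\varepsilon$ for all $W\in\mathcal W$.*

The algorithm knows neither $\delta$ nor $\mathcal W$. Repairing the output of ERM recovers the optimal rate of [14], with a randomized classifier. Repairing a constrained ERM extends this rate to infinitely many simultaneous constraints.

**Corollary 1.** *Suppose a learner is given $\tau$, $\delta$, a family $\mathcal W$ of VC-dimension at most $d$, and a budget $b(W)$ for each $W\in\mathcal W$. Assume some $h^\star\in\mathcal H$ has $\mathrm{er}_{\mathcal D}(h^\star)\le\tau$ and $\mathrm{er}_{\mathcal D}(h^\star;W)\le b(W)$ for all $W$. Then with probability at least $1-\delta$, the learner can find a randomized classifier that meets all these constraints up to an additive $O(\sqrt{\tau(d+\ln(1/\delta))/n}+(d+\ln(1/\delta))/n)$.*

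The trade-off in item 1 of Theorem 2 is attained in Theorem 5 below. The dependence on $\tau n/d^3$ in item 3 is also tight.

**Theorem 4.** *Let $\mathcal X$ be a standard Borel space, such as a countable set or $\mathbb R^k$. There is an algorithm that given $\mathcal H$, $S$ and $\delta$ assigns a **deterministic** classifier to every $h\in\mathcal H$. With probability at least $1-\delta$, for all $h\in\mathcal H$ it is an $\varepsilon$-repair with*
$$\varepsilon=O\left(\sqrt{\frac{\tau\left(d\ln(e+\min\{1/\tau,\tau n/d^3\})+\ln(1/\delta)\right)}{n}}+\frac{d+\ln(1/\delta)}{n}\right),\qquad\tau=\mathrm{er}_S(h).$$

Gaps between randomized and deterministic predictors are known for other problems, including multi-distribution learning [10] and calibrated multiaccuracy [13]. Ordinary agnostic learning has no such gap [14].

### 1.1 Proof Overview

We ignore $\delta$ in this overview.

**Dominating lists.** Approximating every hypothesis to within $\tau/s$ can take $(s/\tau)^{\Theta(d)}$ classifiers [7]. This is the source of the $\ln(1/\tau)$. If we only require each hypothesis to be *dominated*, so that only new mistakes count, then $s^{O(d)}$ classifiers suffice, whatever $\tau$ is.

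To build them, train a classifier $f_1$ and record the predictions of $h$ on about $sd$ mistakes of $f_1$. Train $f_2$ among the hypotheses that match this record, and record $h$ on about $sd$ mistakes of $f_2$. Let $f_3$ match both records. Two of these three classifiers rarely err together where $h$ is right, so their majority dominates $h$. Each record has only $s^{O(d)}$ possible values.

**New algorithm.** A short list generalizes well but creates many new mistakes, and a long list does the opposite. We mix over list lengths, giving the short lists small weight. A mistake of $h$ that already appears in the classifier from a short list lies in a region with a short description, where the training error is reliable. A mistake that appears only in long lists lies in a region where the training error can be too optimistic. However, the mixture corrects that mistake whenever it draws a short list. We choose the weights so that this gain pays for the optimism.

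**Deterministic repairs.** In place of using a short list with small probability, we use it on a small part of the domain. The obstacle is a single example of mass above $\sqrt{\tau d/n}$, which cannot be split. A set of mass $O(\tau)$ contains $O(\sqrt{\tau n/d})$ such examples. We can afford to record $h$ on all of them when this number is $O(d)$, that is, when $\tau n=O(d^3)$.

**Lower bounds.** We add a small amount of label noise to the hard instance of [5]. Correcting a mistake of $h$ then always creates a new mistake, at a fixed exchange rate and in indivisible units.

**Origins of the ideas.** Training three classifiers on each other's mistakes is in the spirit of Schapire [16] and Simon [18]. Enumerating the labelings of a sample to obtain a cover is a standard device, used for instance in [8]. Confining the analysis to a region of mass $O(\tau)$ is a central idea of [5], and layers of regions with different resolutions appear in [6]. Cancelling deviations against the gain from a mixture is familiar from aggregation under the square loss [2, 12].

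## 2 Optimal Repair Algorithm

We write $a\lesssim b$ for $a=O(b)$, with universal constants, and make the usual measurability assumptions. We assume $n\ge8$, since the claims are otherwise trivial. By Sauer's lemma, a bounded number of Boolean operations on families of VC-dimension $O(d)$ gives a family of VC-dimension $O(d)$.

We use two tools. The first is a version of Theorem 1 inside a fixed region. Its proof is routine and appears in Appendix A.1.

**Lemma 1.** *Let $\mathcal F$ have VC-dimension $O(d)$, let $R\subseteq\mathcal Z$ be fixed, and let $L\ge1$. With probability at least $1-e^{-L}$ over $T\sim\mathcal D^m$, all $A\in\mathcal F$ and all $0<\eta\le1$ satisfy*
$$|\mathcal D(A\cap R)-T(A\cap R)|\le\eta\,\mathcal D(A\cap R)+O\left(\frac{L+d\ln(e+\eta^2m\mathcal D(R)/d)}{\eta m}\right).$$

The second provides the dominating lists and is proved in Section 2.3.

**Lemma 2.** *There is an algorithm that takes a sample $B$ of size $m\ge4$, an integer $s\ge1$ and $h\in\mathcal H$, and returns a deterministic classifier $g=\mathrm{Dominate}(B,s,h)$. For fixed $B$ and $s$, at most $(2es)^{2d}$ classifiers arise as $h$ varies.*

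*Let $L\ge1$ and $\Lambda=d\ln(2es)+L+3$. With probability at least $1-e^{-L}$ over $B\sim\mathcal D^m$, every $h\in\mathcal H$ satisfies:*

- *(a) $\mathrm{er}_{\mathcal D}(g)\lesssim \mathrm{er}_B(h)+\Lambda/m$.*
- *(b) $\mathrm{new}_{\mathcal D}(g,h)\lesssim \mathrm{er}_B(h)\min\{1,\Lambda/(sd)\}+\Lambda/m$.*
- *(c) Every $z\in E(g)\setminus E(h)$ has $\mathcal D(\{z\})\lesssim \mathrm{er}_B(h)/(sd)+\Lambda/m$.*

### 2.1 Core algorithm

The algorithm has an integer parameter $q\ge2$ that trades new mistakes against error.

> **Algorithm 1:** $\mathrm{Repair}(S,h,q)$
>
> 1. Let $\tau=\mathrm{er}_S(h)$ and $\kappa=(1+\tau n/d)^{-1/2}$.
> 2. For $j\ge0$, let $\sigma_j=q^{2^j}$ and $P_j=\min\{1,\kappa\sigma_j\}$. Let $P_{-1}=0$, and let $J$ be the first index with $P_J=1$.
> 3. Split $S$ into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.
> 4. Return the following mixture $\hat h$. Pick a half $T$ with probability $|T|/n$ and call the other half $B$. Independently pick $j\in\{0,\dots,J\}$ with probability $P_j-P_{j-1}$. Predict with $g_j=\mathrm{Dominate}(B,\sigma_j^5,h)$.

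Throughout the analysis, let
$$L=\ln(4/\delta),\qquad\lambda=d\ln(eq)+L,\qquad\lambda_j=d\ln\sigma_j+L,\qquad\varepsilon=\sqrt{\tau\lambda/n}+\lambda/n.$$

**Theorem 5.** *Let $\mathcal W$ have VC-dimension at most $d$. With probability at least $1-\delta$, all $h\in\mathcal H$ and all $W\in\mathcal W\cup\{\mathcal Z\}$ satisfy*
$$\mathrm{new}_{\mathcal D}(\hat h,h)\lesssim\frac1q\sqrt{\frac{\tau(d+L)}n}+\frac{d\ln(q+\tau n/d)+L}{n}\lesssim\varepsilon,\qquad \mathrm{er}_{\mathcal D}(\hat h;W)\le\mathrm{er}_S(h;W)+O(\varepsilon).$$

Theorem 3 is the case $q=2$. For constant $\delta$ and $q\le(\tau n/d)^{1/3}$, the new mistakes are $O(\sqrt{\tau d/n}/q)$ and the additive error is $O(\sqrt{\tau d\ln(q)/n})$. This matches item 1 of Theorem 2.

**Parameters.** We have $\sigma_{j+1}=\sigma_j^2\ge2\sigma_j$, so $\sum_{j\ge i}1/\sigma_j\le2/\sigma_i\le1$. If $J\ge1$, then $\sigma_{J-1}<1/\kappa$. Hence always $\sigma_J\le\max\{q,\kappa^{-2}\}\le q+\tau n/d$. Using $\ln(1+x)\le\sqrt x$, we get
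$$\kappa\tau\le\sqrt{\frac{\tau d}n},\qquad\frac{\sqrt{d\lambda}}{\kappa n}\le\varepsilon,\qquad \frac{\lambda_J+d\ln(e+1/\kappa)}n\lesssim\frac{d\ln(q+\tau n/d)+L}{n}\lesssim\varepsilon.\tag{1}$$

**The good event.** Fix one of the two choices of $(B,T)$, and note that $\mathrm{er}_B(h),\mathrm{er}_T(h)\le3\tau$. For all $j\ge0$ define
$$F_j=E(g_j),\qquad U_j=F_0\cup\dots\cup F_j,\qquad R_j=U_j\setminus U_{j-1},$$
with $U_{-1}=\emptyset$. These sets depend only on $B$ and $h$.

Apply Lemma 2 at level $j$ with $L+\ln\sigma_j$ in place of $L$. Then $\Lambda\lesssim\lambda_j\le(d+L)\sigma_j$. Using $\min\{1,x\}\le\sqrt x$, we find that except with probability $e^{-L}$, all $h$ and $j$ satisfy
$$\mathcal D(F_j)\lesssim\tau+\lambda_j/n,\tag{2}$$
$$\mathcal D(F_j\setminus E(h))\lesssim\frac{\tau}{\sigma_j^2}\sqrt{\frac{d+L}{d}}+\frac{\lambda_j}n,\tag{3}$$
$$\mathcal D(\{z\})\lesssim\frac{\tau}{qd}+\frac{\lambda_j}n\quad\text{for all }z\in F_j\setminus E(h).\tag{4}$$

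Call $R$ a *level-$j$ region* of $h$ if $R\subseteq U_j$ and $R$ is a Boolean combination of $F_0,\dots,F_j$. Given $B$, the tuple $(F_0,\dots,F_j)$ takes at most $\prod_{i\le j}(2e\sigma_i^5)^{2d}\le\sigma_j^{32d}$ values as $h$ varies. Each tuple has at most $2^{2^{j+1}}\le\sigma_j^2$ Boolean combinations.

Let $\mathcal F$ consist of the sets $E(h)\cap W$ with $h\in\mathcal H$ and $W\in\mathcal W\cup\{\mathcal Z\}$. When $\mathcal X\subseteq\mathbb R$, also include $E(h)\cap I$ and $I\setminus E(h)$ for all intervals $I$, where we identify $I$ with $I\times\{-1,1\}$.

Condition on $B$ and apply Lemma 1 to $T$ and each level-$j$ region, with $L+35d\ln\sigma_j$ in place of $L$. The failure probabilities sum to at most $\sum_je^{-L}/\sigma_j\le e^{-L}$. By (2), a level-$j$ region of $h$ has $\eta^2n\mathcal D(R)/d\lesssim(j+1)(\eta^2/\kappa^2+\lambda_j/d)$. Also $d\ln(j+2)+d\ln(e+\lambda_j/d)\lesssim\lambda_j$. So for all $h$, all level-$j$ regions $R$ of $h$, all $A\in\mathcal F$ and all $0<\eta\le1$,
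$$|\mathcal D(A\cap R)-T(A\cap R)|\le\eta\,\mathcal D(A\cap R)+O\left(\frac{\lambda_j+d\ln(e+\eta/\kappa)}{\eta n}\right).\tag{5}$$

The *good event* is that (2)–(5) hold for both choices of $(B,T)$. It has probability at least $1-4e^{-L}=1-\delta$. Since (5) holds for all $\eta$ at once, we may choose $\eta$ depending on $h$ and $S$.

**Analysis.** The main step is the following inequality, which we prove in Section 2.2. The constant $9$ is needed only for Theorem 4.

**Lemma 3.** *On the good event, for both choices of $(B,T)$, all $h\in\mathcal H$ and all $A=E(h)\cap W$ with $W\in\mathcal W\cup\{\mathcal Z\}$,*
$$\sum_{j=0}^J\left(1-\frac{P_{j-1}}9\right)\mathcal D(A\cap R_j)\le T(A)+O(\varepsilon).$$

We first show that it implies Theorem 5.

*Proof of Theorem 5.* Assume the good event and fix the choice of $(B,T)$. Level $j$ is picked with probability at most $\kappa\sigma_j$. By (3) and (1), the mass of new mistakes is at most a constant times
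$$\kappa\tau\sqrt{\frac{d+L}d}\sum_{j\ge0}\frac1{\sigma_j}+\frac{\lambda_J}n\ \le\ \frac2q\sqrt{\frac{\tau(d+L)}n}+\frac{d\ln(q+\tau n/d)+L}{n}\ \lesssim\ \varepsilon.$$

Every other mistake in $W$ lies in $A=E(h)\cap W$. An example in $R_j$ is classified correctly by $g_0,\dots,g_{j-1}$, so the mixture errs on it with probability at most $1-P_{j-1}$. Outside $U_J$ the mixture never errs. By Lemma 3, its mistakes in $A$ have mass at most $T(A)+O(\varepsilon)$.

Finally, average over the two choices of $T$ with weights $|T|/n$. This turns $T(A)$ into $S(A)=\mathrm{er}_S(h;W)$. ∎

### 2.2 Gains pay for deviations (proof of Lemma 3)

Let $r=\min\{\sqrt{\lambda/d},1/\kappa\}\ge1$, and let $i$ be the first index with $\sigma_i\ge r$. Then $i\le J$ and $\sigma_i\le\max\{q,r^2\}$. It follows that $\lambda_i+d\ln(e+r)\lesssim\lambda$.

**Levels up to $i$.** These terms sum to at most $\mathcal D(A\cap U_i)$. Apply (5) to $U_i$ with $\eta=\kappa r/2\le1/2$, and use $1/(1-\eta)\le1+2\eta$:
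$$\mathcal D(A\cap U_i)\le(1+\kappa r)\,T(A\cap U_i)+O\left(\frac{\lambda}{\kappa rn}\right).$$
By (1), we have $\kappa r\,T(A)\le3\kappa r\tau\le3\varepsilon$ and $\lambda/(\kappa rn)=\max\{\sqrt{d\lambda}/(\kappa n),\lambda/n\}\le\varepsilon$. Thus
$$\mathcal D(A\cap U_i)\le T(A\cap U_i)+O(\varepsilon).$$

**Levels above $i$.** Suppose $i<J$. Then $r\le\sigma_i<1/\kappa$, so $r=\sqrt{\lambda/d}$. For $i<j\le J$, apply (5) to $R_j$ with $\eta=P_{j-1}/9=\kappa\sigma_{j-1}/9$:
$$\left(1-\frac{P_{j-1}}9\right)\mathcal D(A\cap R_j)\le T(A\cap R_j)+O\left(\frac{d\ln\sigma_{j-1}+L}{\kappa\sigma_{j-1}n}\right).$$
We have $\sum_j(\ln\sigma_j)/\sigma_j=O(1)$ and $\sum_{j\ge i}1/\sigma_j\le2/r$. The error terms therefore sum to at most a constant times
$$\frac{d+L/r}{\kappa n}\le\frac{2\sqrt{d\lambda}}{\kappa n}\le2\varepsilon.$$

The sets $U_i,R_{i+1},\dots,R_J$ are disjoint, so all the empirical terms together are at most $T(A)$. ∎

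### 2.3 Dominating lists (proof of Lemma 2)

We need a learner whose true error is within a constant factor of the best *training* error. Hanneke's majority vote [4] has this property; see [1] for a related agnostic analysis. We prove the form we need in Appendix A.2.

**Lemma 4.** *For every nonempty $V\subseteq\mathcal H$, there is a procedure $\mathrm{Vote}(V,T)$ that returns a majority vote of an odd number of members of $V$. For every $L\ge1$, with probability at least $1-e^{-L}$ over $T\sim\mathcal D^m$,*
$$\mathrm{er}_{\mathcal D}(\mathrm{Vote}(V,T))\lesssim\min_{v\in V}\mathrm{er}_T(v)+(d+L)/m.$$

For a classifier $f$ and a sample $T$, let $Q(f,T)$ consist of the first $sd$ mistakes of $f$ in $T$, together with the $sd$ most frequent distinct mistakes of $f$ in $T$. If there are fewer, we take all of them. Ties are broken by position.

> **Algorithm 2:** $\mathrm{Dominate}(B,s,h)$
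>
> 1. Take disjoint parts $B_1,\dots,B_4$ of $B$, each of size $m'=\lfloor m/4\rfloor$.
> 2. Let $f_1=\mathrm{Vote}(\mathcal H,B_1)$. Let $V_1$ be the set of $v\in\mathcal H$ that agree with $h$ on $Q(f_1,B_2)$.
> 3. Let $f_2=\mathrm{Vote}(V_1,B_3)$. Let $V_2$ be the set of $v\in V_1$ that agree with $h$ on $Q(f_2,B_4)$.
> 4. Let $f_3$ be a member of $V_2$, chosen as a function of the set $V_2$ alone.
> 5. Return the majority vote $g$ of $f_1,f_2,f_3$.

Note that $h\in V_2\subseteq V_1$. By Sauer's lemma, $V_1$ has at most $(2es)^d$ possible values, and given $V_1$, so does $V_2$. This proves the bound on the number of outputs.

**Observation 1.** *Fix $f$ and let $\beta=\mathrm{er}_{\mathcal D}(f)$. With probability at least $1-4e^{-\Lambda}$ over $T\sim\mathcal D^{m'}$, the set $Q=Q(f,T)$ satisfies:*

- *(i) If $v,h\in\mathcal H$ agree on $Q$, then $\mathcal D\big((E(f)\cap E(v))\setminus E(h)\big)\lesssim\Lambda\beta/(sd)+\Lambda/m'$.*
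- *(ii) Every $z\in E(f)\setminus Q$ has $\mathcal D(\{z\})\lesssim\beta/(sd)+\Lambda/m'$.*

*Proof.* Both claims are trivial if $m'\beta\le8\Lambda$. Otherwise, by Chernoff, $f$ makes between $m'\beta/2$ and $2m'\beta$ mistakes on $T$, except with probability $2e^{-\Lambda}$.

For (i), condition on the positions of the mistakes. The first part of $Q$ consists of $N$ i.i.d. draws from $\mathcal D(\cdot\mid E(f))$, where $\min\{sd,m'\beta/2\}\le N\le sd$. None of them lies in $E(v)\setminus E(h)$. Apply Lemma 1 to this conditional distribution with $R=\mathcal Z$ and $\eta=1/2$. Except with probability $e^{-\Lambda}$, every such set has conditional mass $O(\Lambda/N)$. Multiplying by $\beta$ gives (i).

For (ii), call $z\in E(f)$ heavy if $\mathcal D(\{z\})>4\beta/(sd)+16\Lambda/m'$. There are at most $sd\le e^\Lambda$ heavy examples. By Chernoff, each occurs more than $2m'\beta/(sd)$ times in $T$, except with probability $e^{-2\Lambda}$. A mistake outside $Q$ occurs at most $2m'\beta/(sd)$ times. So all heavy examples lie in $Q$. ∎

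*Proof of Lemma 2.* Apply Lemma 4, with $\Lambda$ in place of $L$, to $\mathcal H$ and to each possible $V_1$. Apply Observation 1 to $f_1$ and to each possible $f_2$. In every application, the objects are determined by earlier parts of $B$ than the one being used. The total failure probability is at most $10(2es)^de^{-\Lambda}\le e^{-L}$.

Fix $h$ and put $t=\mathrm{er}_B(h)+\Lambda/m$. Since $h\in V_1$ and $m'\ge m/8$, both $f_1$ and $f_2$ have error $O(t)$. As $E(g)\subseteq E(f_1)\cup E(f_2)$, this proves (a).

For (b), let $\nu=\Lambda t/(sd)+\Lambda/m$. By (i), every $v\in V_1$ has $\mathcal D((E(f_1)\cap E(v))\setminus E(h))\lesssim\nu$. This covers $f_3$ and every voter in $f_2$. Whenever $f_2$ errs, at least half of its voters err, so the bound also holds for $f_2$, at the cost of a factor $2$. Applying (i) to $f_2$ gives $\mathcal D((E(f_2)\cap E(f_3))\setminus E(h))\lesssim\nu$.

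A mistake of $g$ is a mistake of two of $f_1,f_2,f_3$. Together with (a), this gives
$$\mathrm{new}_{\mathcal D}(g,h)\lesssim\min\{t,\nu\}\le t\min\{1,\Lambda/(sd)\}+\Lambda/m,$$
which implies (b).

For (c), let $z\in E(g)\setminus E(h)$. Then $z\notin Q(f_1,B_2)$, since otherwise $f_2$ and $f_3$ would both agree with $h$ at $z$. If $z\in E(f_1)$, apply (ii) to $f_1$. If not, then $z\in E(f_2)\cap E(f_3)$. In that case $f_3$ disagrees with $h$ at $z$, so $z\notin Q(f_2,B_4)$, and we apply (ii) to $f_2$. ∎

### 2.4 Removing the randomness (proof of Theorem 4)

Identify $\mathcal X$ with a Borel subset of $\mathbb R$. For each integer $q\ge2$, take the good event of Section 2.1 with $\delta/(2q^2)$ in place of $\delta$. Also take the event of Lemma 1 for $S$, the sets $E(h)$, the region $R=\mathcal Z$ and failure probability $\delta/4$. All these events hold together with probability at least $1-\delta$. Fix $h$ and let $\tau=\mathrm{er}_S(h)$.

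**The case $1/\tau\le\tau n/d^3$.** Return $h$ itself. Let $\lambda'=d\ln(e/\tau)+\ln(4/\delta)$ and $\eta=\min\{1/2,\sqrt{\lambda'/(\tau n)}\}$. Then $d\ln(e+\eta^2n/d)\lesssim\lambda'$, so Lemma 1 gives
$$\mathrm{er}_{\mathcal D}(h)\le\tau+O\big(\sqrt{\tau\lambda'/n}+\lambda'/n\big).$$
In this case $d\ln(e/\tau)\lesssim d+\sqrt{\tau nd}$, so this is the claimed bound.

**The remaining case.** Set $q=2+\lceil\tau n/d^3\rceil$ and use the notation of Section 2.1, now with $L=\ln(8q^2/\delta)$. We have $\lambda\lesssim d\ln(e+\tau n/d^3)+\ln(1/\delta)$ and $d\ln(e+\tau n/d^3)\lesssim d+\sqrt{\tau nd}$. It therefore suffices to find an $O(\varepsilon)$-repair.

Let $T$ be a half of $S$ with $\mathrm{er}_T(h)\le\tau$, and let $B$ be the other half. Since $1/\sigma_J\le\kappa$, (3) and (1) give $\mathcal D(F_J\setminus E(h))\lesssim\varepsilon$. If $J=0$, return $g_0$, which is an $O(\varepsilon)$-repair by Lemma 3.

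Now suppose $J\ge1$. For $j<J$ and an interval $I$, define
$$\mathrm{Gain}(j,I)=E(h)\cap I\cap(F_J\setminus F_j),\qquad \mathrm{Cost}(j,I)=(I\setminus E(h))\cap F_j.$$
Let $g_{j,I}(x)=-h(x)$ if $g_J(x)\ne h(x)$, or if $x\in I$ and $g_j(x)\ne h(x)$. Otherwise let $g_{j,I}(x)=h(x)$. Then
$$E(g_{j,I})\cap E(h)=(E(h)\cap F_J)\setminus\mathrm{Gain}(j,I),\qquad E(g_{j,I})\setminus E(h)=(F_J\setminus E(h))\cup\mathrm{Cost}(j,I).\tag{6}$$
Call $(j,I)$ *feasible* if $T(\mathrm{Cost}(j,I))\le c\varepsilon$, where $c$ is a sufficiently large constant. The algorithm returns $g_{j,I}$ for a feasible pair that maximizes $T(\mathrm{Gain}(j,I))$.

**The gain we need.** For $j<J$, define
$$\Gamma_j=\mathcal D\big(E(h)\cap(F_J\setminus F_j)\big),\qquad M_j=\left\lceil\frac1{\sigma_jP_j}\right\rceil,\qquad\Gamma=\max_{j<J}\frac{\Gamma_j}{M_j}.$$
Then $\sum_{j<J}P_jM_j\le\sum_{j<J}(1/\sigma_j+P_j)\le3$. Apply Lemma 3 with $A=E(h)$, and intersect each set on its left side with $F_J$. The sets $R_j$ partition $U_J\supseteq F_J$, and $R_{j+1}$ is disjoint from $F_j$. Hence
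$$\mathcal D(E(h)\cap F_J)\le\tau+O(\varepsilon)+\frac19\sum_{j<J}P_j\Gamma_j\le\tau+O(\varepsilon)+\frac\Gamma3.\tag{7}$$

**A good pair exists.** Take $j$ attaining $\Gamma$, and consider the measure $\mu(I)=\mathcal D(\mathrm{Cost}(j,I))$ on $\mathbb R$. Our choice of $q$ gives $\tau/(qd)\le\tau/(\sqrt q\,d)\le\sqrt{\tau d/n}$. So by (4) and (1), every atom of $\mu$ has mass $O(\varepsilon)$.

Cut $\mathbb R$ at the quantiles of $\mu$ into $M_j$ intervals, some possibly empty. Each has measure at most $\mu(\mathbb R)/M_j+O(\varepsilon)$. Since $1/M_j\le\min\{1,\kappa\sigma_j^2\}$, this is $O(\varepsilon)$ by (3) and (1). The gains of the intervals sum to $\Gamma_j$. Therefore one of them has $\mathcal D(\mathrm{Gain})\ge\Gamma$ and $\mathcal D(\mathrm{Cost})\lesssim\varepsilon$.

**The selected pair.** Apply (5) with $\eta=1/2$ to the regions $F_j$ and $F_J\setminus F_j$ for all $j<J$. By (1), every gain or cost set $Y$ satisfies
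$$\tfrac12\mathcal D(Y)-O(\varepsilon)\le T(Y)\le\tfrac32\mathcal D(Y)+O(\varepsilon).$$
The good pair is thus feasible when $c$ is large enough. It follows that the selected pair has $\mathcal D(\mathrm{Cost})\lesssim\varepsilon$ and $\mathcal D(\mathrm{Gain})\ge\Gamma/3-O(\varepsilon)$. By (6) and (7), the returned classifier has new mistakes $O(\varepsilon)$ and error at most $\tau+O(\varepsilon)$. ∎

## 3 Lower Bounds for Repairs

We prove Theorem 2 using the following anti-concentration result.

**Lemma 5 ([5, Lemma 6]).** *Throw $n$ balls independently into bins, of which $u$ are each hit with the same probability $p\in[12/n,1/2]$. If $u/k$ exceeds a universal constant, then with probability at least $1/8$, at least $k$ of these $u$ bins receive at most $\max\{pn-\sqrt{pn\ln(u/k)}/6,\ pn/2\}$ balls each.*

**The instance.** Let $C$ be a sufficiently large integer. Let $q$ be an integer with
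$$C\le q\le1/\tau\qquad\text{and}\qquad\ln q\le\tau n/d.\tag{8}$$
Put $u=qd$, $p=\tau/(4d)$ and $\mathcal X=\{0,1,\dots,u\}$. As in [5], let $\mathcal H$ consist of the classifiers that predict $-1$ on exactly $d$ of the points $1,\dots,u$, and $+1$ elsewhere. Its VC-dimension is $d$.

For $1\le x\le u$, give $(x,+1)$ mass $p$ and $(x,-1)$ mass $p/q$. These masses sum to $(q+1)\tau/4\le1/2$. Put the remaining mass on $(0,+1)$. Every hypothesis has the same true error
$$e_0=\tau/4+(1-1/q)\tau/4.$$

**An overfitting hypothesis.** Let $h$ predict $-1$ on the $d$ points of $1,\dots,u$ with the fewest positive examples in $S$, breaking ties by index. Define
$$\gamma=\tfrac1{12}\sqrt{\tau d\ln(q)/n}.$$
By (8) we have $pn\ge(\ln q)/4\ge12$, and the maximum in Lemma 5 with $k=d$ is its first term. So with probability at least $1/8$, positive examples contribute at most $\tau/4-\gamma$ to $\mathrm{er}_S(h)$.

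Condition on the positive examples and their positions in $S$. This determines $h$, and the negative examples remain independent and uniform on $1,\dots,u$. Each is misclassified with probability $1-1/q$. Unconditionally, the number of misclassified negative examples is therefore binomial with parameters $n$ and $(1-1/q)\tau/4$. By Chebyshev's inequality, with probability at least $15/16$ their contribution to $\mathrm{er}_S(h)$ exceeds its mean by at most $2\sqrt{\tau/n}$. For large $C$ this is at most $\gamma/2$.

Thus with probability at least $1/16$,
$$\mathrm{er}_S(h)\le e_0-\gamma/2\le\tau.\tag{9}$$

**The exchange rate.** Let $g$ be any deterministic classifier, and let $Z$ be the number of points where $h=-1$ and $g=+1$. Each such point creates new mistakes of mass $p/q$ and lowers the error by at most $p$. Wherever $h=+1$, it already makes the optimal prediction. Hence
$$\mathrm{new}_{\mathcal D}(g,h)\ge Zp/q,\qquad\mathrm{er}_{\mathcal D}(g)\ge e_0-Zp.\tag{10}$$

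*Proof of Theorem 2.* In each item we choose $q$ satisfying (8) and assume (9).

For item 1, the prescribed $q$ satisfies (8). By (10),
$$\mathrm{er}_{\mathcal D}(g)+q\cdot\mathrm{new}_{\mathcal D}(g,h)\ge e_0\ge\mathrm{er}_S(h)+\gamma/2.$$
This inequality is linear, so it extends to mixtures.

For item 2, take $q=\lfloor1/\tau\rfloor$. Every mixture of members of $\mathcal H$ has error $e_0\ge\mathrm{er}_S(h)+\gamma/2$.

For item 3, take $q=\lfloor\min\{1/\tau,(\tau n/d^3)^{1/4}\}\rfloor$. If $q<C$, the logarithm in the claim is bounded by a constant, and the instance of item 1 suffices. Otherwise (8) holds, and
$$\frac pq=\frac1{4q}\sqrt{\frac{\tau n}{d^3}}\sqrt{\frac{\tau d}n}\ge\frac q4\sqrt{\frac{\tau d}n}\ge\gamma.$$
For deterministic $g$, the quantity $Z$ is an integer. If $Z\ge1$, then $\mathrm{new}_{\mathcal D}(g,h)\ge\gamma$. If $Z=0$, then $\mathrm{er}_{\mathcal D}(g)\ge\mathrm{er}_S(h)+\gamma/2$. In both cases $\varepsilon\ge\gamma/2$. Since $\ln q=\Omega(\ln(e+\min\{1/\tau,\tau n/d^3\}))$, the claim follows. ∎

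## 4 Conclusion and Open Problems

We showed that the logarithms in the upper bound on true error given by uniform convergence can be removed for all hypotheses at once, by repairing each of them. We determined the optimal rates for randomized and deterministic repairs, and the two separate when the number of training mistakes grows beyond $d^3$.

Several questions remain. Our deterministic repairs control only the total error. What is the optimal deterministic rate on a family of groups, as a function of the complexity of the family? Next, Dominate uses ERM over hypotheses with prescribed values on some points, and Vote makes polynomially many such calls. Can an optimal repair be computed with a constant number of calls? Finally, Lemma 2 uses about $s^{2d}$ classifiers to achieve relative accuracy about $1/s$. What is the best possible exponent?

## A Appendix

### A.1 Uniform convergence in a region (proof of Lemma 1)

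Let $N$ be the number of examples of $T$ in $R$, and let $\mu=m\mathcal D(R)$. By Bernstein's inequality, $|N-\mu|\lesssim\sqrt{\mu L}+L$ except with probability $e^{-L}/2$. If $\mu\le L$, both $\mathcal D(R)$ and $T(R)$ are $O(L/m)$, and the claim follows. So assume $\mu>L$, which gives $N\lesssim\mu$.

For $A\in\mathcal F$, let $p=\mathcal D(A\mid R)$ and $x=p\mu=m\mathcal D(A\cap R)$. Let $\hat p$ be the fraction of the $N$ examples that lie in $A$, with $\hat p=0$ if $N=0$. Condition on $N$ and apply Theorem 1 to $\mathcal D(\cdot\mid R)$ with failure probability $e^{-L}/2$. For all $A$,
$$m|T(A\cap R)-\mathcal D(A\cap R)|\le N|\hat p-p|+p|N-\mu|\lesssim\sqrt{x(d\ln(e\mu/x)+L)}+d\ln(e+\mu/d)+L.$$

Now fix any $\eta\in(0,1]$, and put $x_0=d/\eta^2$ and $w=\ln(e+\mu/x_0)$. Since $\ln(ey)\le y$,
$$x\ln(e\mu/x)=x\ln(ex_0/x)+x\ln(\mu/x_0)\le x_0+xw.$$
Also $\ln(e+\mu/d)\le w+2\ln(1/\eta)\le3w/\eta$. The previous bound is therefore at most a constant times $\sqrt{x(dw+L)}+(dw+L)/\eta$. By the AM–GM inequality, it is at most $\eta x+O((dw+L)/\eta)$. Dividing by $m$ completes the proof. ∎

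### A.2 A constant-factor majority vote (proof of Lemma 4)

By discarding at most three quarters of $T$, we may assume that $|T|$ is a power of $4$. For an auxiliary sample $U$, define a multiset $\mathcal C(T;U)$ of members of $V$ by the recursion of [4]. If $|T|=1$, it consists of one ERM over $V$ on $T\cup U$. Otherwise, split $T$ into quarters $T_0,\dots,T_3$ and set
$$U_i=U\cup\bigcup_{j\in\{1,2,3\}\setminus\{i\}}T_j,\qquad\mathcal C(T;U)=\biguplus_{i=1}^3\mathcal C(T_0;U_i).$$
Let $\mathrm{Vote}(V,T)$ be the majority of $\mathcal C(T;\emptyset)$.

Let $k$ be the fewest mistakes that a member of $V$ makes on $T\cup U$, and put $y=k+d+L$. We prove the following by induction on $|T|$: for every fixed $U$ and $L\ge1$, with probability at least $1-e^{-L}$, the majority $f$ of $\mathcal C(T;U)$ has error at most $cy/|T|$. Here $c\ge1$ is a constant chosen below. The case $|T|=1$ is trivial.

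Let $f_i$ be the majority of $\mathcal C(T_0;U_i)$. Condition on $U_i$ and use the induction hypothesis with $L+2$. This gives $\mathrm{er}_{\mathcal D}(f_i)\le4c(y+2)/|T|\le8cy/|T|$. Since $f_i$ is independent of $T_i$, we may also apply Lemma 1 to $T_i$ with $R=E(f_i)$, $\eta=1/2$ and $L+2$. These six events all hold except with probability $6e^{-L-2}\le e^{-L}$.

For $j\ne i$, every $v\in\mathcal C(T_0;U_j)$ is an ERM on a subsample of $T\cup U$ that contains $T_i$. It therefore makes at most $k$ mistakes on $T_i$. Hence
$$\mathcal D(E(v)\cap E(f_i))\lesssim\frac{k+L+d\ln(e+cy/d)}{|T|}\lesssim\frac{y\ln(ec)}{|T|},$$
with constants independent of $c$.

Whenever $f$ errs, some $f_i$ errs, and so does at least a quarter of the voters in the other two multisets. By Markov's inequality and a sum over $i$, the error of $f$ is at most $12$ times the bound just displayed. For a sufficiently large $c$, this is at most $cy/|T|$. ∎

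### A.3 Learning under constraints (proof of Corollary 1)

Let $\ell=d+\ln(4/\delta)$ and $\varepsilon=\sqrt{\tau\ell/n}+\ell/n$. Apply Lemma 1 with $R=E(h^\star)$, the family $\mathcal W\cup\{\mathcal Z\}$ and $\eta=\min\{1,\sqrt{\ell/(\tau n)}\}$. We have $d\ln(e+\eta^2n\tau/d)\lesssim\ell$. So for a constant $c$, with probability at least $1-\delta/2$,
$$\mathrm{er}_S(h^\star)\le\tau+c\varepsilon\qquad\text{and}\qquad\mathrm{er}_S(h^\star;W)\le b(W)+c\varepsilon\quad\text{for all }W\in\mathcal W.$$
The learner picks any $h\in\mathcal H$ satisfying these inequalities and returns $\mathrm{Repair}(S,h,2)$. Since $\mathrm{er}_S(h)\lesssim\tau+\ell/n$, Theorem 3 with failure probability $\delta/2$ shows that the output violates each constraint by $O(\varepsilon)$. ∎
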